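# The sharp relation between the size of a nonlocal source and the control time of semilinear hyperbolic systems in the $L^2$ norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider semilinear 1-d hyperbolic systems with a Lipschitz, possibly nonlocal, source term, controlled through all their incoming boundary values. Let $\tau$ be the largest crossing time. For every $T\ge\tau$ we compute the critical Lipschitz constant below which all such systems can be driven to rest in time $T$ with a bounded gain. The constant refers to the $L^2$ norm, weighted by the speeds when these are not constant. It equals $\pi/(2\tau)$ for $T=\tau$ and $\pi\sqrt{\tau^{-2}-T^{-2}}$ for $T=2\tau,3\tau,\dots$ In between, it is given by a shortest path problem on a sphere. Below it, we also obtain global exact controllability, and an output feedback with memory giving finite-time stability and Input-to-State Stability.

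*Keywords:* hyperbolic systems, nonlocal, minimal control time, finite-time stabilization, Input-to-State Stability.

## 1. Introduction

Hyperbolic systems carry information at finite speed, so controlling them from the boundary takes time. If all incoming values are controlled and the source is local and linear, the minimal time is the time $\tau$ needed by the slowest wave to cross the domain, whatever the size of the source. We refer to [1, 2] for the local theory, and to [3] for recent results on minimal times.

A nonlocal source can move information against the flow, and its size then matters. Hayat [4] proved global exponential stability and Input-to-State Stability (ISS) in $L^2$ under static boundary feedback, assuming a bound on the Lipschitz constant of the source. It is natural to ask what becomes of this bound when any control is allowed: *how large can a nonlocal Lipschitz source be if the system has to be brought to rest by a given time $T$?*

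Several methods give partial information. Backstepping handles Volterra terms [5] and small Fredholm terms [6]. For a scalar equation with unit speed on $(0,L)$ and a regular Fredholm kernel, Coron, Hu and Olive [7] showed that stabilization in time $L$ is equivalent to exact controllability in time $L$. They noted that the Fattorini–Hautus test holds when the kernel has $L^2$ norm below $\sqrt2/L$, and that it can fail in general. Compactness arguments [8, 9] show that a compact linear source either destroys controllability or leaves the minimal time unchanged. Sources that are diagonal in the Fourier basis are related to Kadec's $1/4$ theorem [10]. Closest to our question, Haak, Hoang and Ouhabaz [11, Theorem 3.3 and Remark 3.4] extended an argument of Miller [12] to linear, skew-adjoint, time-dependent perturbations. For a transport equation, their sufficient condition for observability has the form $C+\pi/T<\pi/\tau$, where $C$ bounds the variation of the perturbation.

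Here we find the exact threshold for every $T\ge\tau$, for nonlinear sources with no compactness or symmetry. We assume that all incoming values are controlled, and we require a bounded gain, as in the definition of exponential stability. There are three regimes for the Lipschitz constant $C_B$, measured in the norm (3) below.

- If $\tau C_B<\pi/2$, the source costs no time.
- If $\pi/2<\tau C_B<\pi$, the system is always controllable, but the worst sources force a delay. This delay tends to infinity as $\tau C_B\to\pi$.
- From $\tau C_B=\pi$ on, some sources cannot be stabilized at all.

To our knowledge, neither the exact threshold nor a lower bound on this delay was known.

The results are stated in Section 2. Sufficiency is proved in Section 3, optimality in Section 4 and ISS in Section 5. Section 6 gives explicit values and an example. Well-posedness is recalled in the Appendix.

## 2. Statement of the problem and main results

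We consider, for $x\in(0,L)$ and $\mathbf u(t,x)\in\mathbb R^n$,
$$\partial_t\mathbf u+\Lambda(x)\partial_x\mathbf u+B(\mathbf u,x)=0. \tag{1}$$
Here $\Lambda\in C^1([0,L])$ is diagonal with nonvanishing entries. Let $\mathbf u_+$ and $\mathbf u_-$ gather the components with positive and negative speeds. The control $\mathbf U\in L^2(0,T;\mathbb R^n)$ and the output $\mathbf y$ are
$$\begin{pmatrix}\mathbf u_+(t,0)\\ \mathbf u_-(t,L)\end{pmatrix}=\mathbf U(t),\qquad \mathbf y(t)=\begin{pmatrix}\mathbf u_+(t,L)\\ \mathbf u_-(t,0)\end{pmatrix}. \tag{2}$$
The boundary conditions of [4] correspond to $\mathbf U=G(\mathbf y)$. We set
$$\tau_i=\int_0^L\frac{dx}{|\Lambda_i|},\qquad \tau=\max_i\tau_i,\qquad \|\mathbf u\|^2=\sum_{i=1}^n\int_0^L\frac{L\,u_i(x)^2}{\tau_i|\Lambda_i(x)|}\,dx. \tag{3}$$
This norm is equivalent to the usual $L^2$ norm, and equal to it when $\Lambda$ is constant. A *source* is a map $B$ from $L^2(0,L;\mathbb R^n)$ to itself, independent of time, with $B(\mathbf 0)=0$ and
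$$\|B(\mathbf u)-B(\tilde{\mathbf u})\|\le C_B\|\mathbf u-\tilde{\mathbf u}\|.$$

**Definition 2.1 (Bounded gain).** System (1)–(2) is *null controllable in time $T$ with bounded gain* if there is $K$ such that, for every $\mathbf u_0\in L^2$, some control gives $\mathbf u(T)=0$ and $\sup_{[0,T]}\|\mathbf u(t)\|\le K\|\mathbf u_0\|$.

For $T<\tau$ this already fails with $B=0$. To state the threshold, let $\angle$ denote the angle between two unit vectors.

**Definition 2.2 (Critical function).** Write $T>1$ as $T=N+r$, with $N\ge1$ an integer and $r\in(0,1]$. For $c\ge0$, let
$$\ell(c,T)=\min_{a,b\in\mathbb S^{N-1}}\Big[\sqrt{c^2r^2+\angle\big((0,a),(b,0)\big)^2}+\sqrt{c^2(1-r)^2+\angle(a,b)^2}\Big]. \tag{4}$$
We define $c^*(T)\in(0,\pi)$ by $\ell(c^*(T),T)=\pi$, and we set $c^*(1)=\pi/2$.

This is well defined, because $\ell(\cdot,T)$ is continuous and strictly increasing, with $\ell(0,T)\le\pi/2$ and $\ell(c,T)>c$.

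**Theorem 2.1 (Sufficiency).** *Let $T\ge\tau$ and assume that*
$$\tau C_B<c^*(T/\tau). \tag{5}$$
*Then there is a Lipschitz map $\mathcal U:L^2\times L^2\to L^2(0,T;\mathbb R^n)$, with $\mathcal U(0,0)=0$, such that the control $\mathcal U(\mathbf u_0,\mathbf u_1)$ steers (1)–(2) from $\mathbf u_0$ to $\mathbf u_1$ in time $T$. In particular, the system is null controllable in time $T$ with bounded gain.*

**Theorem 2.2 (Optimality).** *Let $T\ge\tau$ and $\tau C>c^*(T/\tau)$.*

1. *For every $n$ and $\Lambda$, there is a source with $C_B\le C$ for which (1)–(2) is not null controllable in time $T$ with bounded gain, even if $\mathbf u_0$ is restricted to an arbitrarily small ball around $0$.*
2. *There is $n_0=n_0(T/\tau,\tau C)$ with the following property. If at least $n_0$ of the $\tau_i$ equal $\tau$, there are a linear source with $C_B\le C$ and $\mathbf u_0\ne0$ such that $\|\mathbf u(t)\|\ge\|\mathbf u_0\|$ on $[0,T]$ for every control.*

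**Proposition 2.3 (Explicit values).** *The function $c^*$ is nondecreasing. For $T>1$,*
$$\pi\sqrt{1-T^{-2}}\le c^*(T)\le\pi\sqrt{1-\lceil T\rceil^{-2}}, \tag{6}$$
*so that equality holds at all integers $T\ge2$. For $1\le T\le2$, the value $c=c^*(T)$ is the positive solution of*
$$\sqrt{c^2(T-1)^2+\pi^2/4}+c(2-T)=\pi. \tag{7}$$

**Remark 2.1 (Control time).** Let $\tau C<\pi$ and $T_C=\tau/\sqrt{1-(\tau C/\pi)^2}$. Every time $T>T_C$ works for all sources with $C_B\le C$, in the sense of Definition 2.1. No time $T\le T_C-\tau$ does.

**Remark 2.2 (The value $\pi$).** Take $n=1$, $\Lambda=1$, $L=1$, $\psi=\sqrt2\sin(\pi x)$ and $B(u)=\langle u,\psi'\rangle\psi$. Then $C_B=\pi$, and $\langle u(t),\psi\rangle$ is constant for every control. This is a failure of the Fattorini–Hautus test, as in [7], and it rules out any stabilization.

### 2.1. Input-to-State Stability

We now add a disturbance $\mathbf d_1(t,x)$ to (1) and a disturbance $\mathbf d_2(t)$ to the control in (2), both square integrable on bounded time intervals. Let $\mathbf U_k$ and $\mathbf y_k$ be the restrictions of $\mathbf U$ and $\mathbf y$ to $(kT,(k+1)T)$, shifted to $(0,T)$.

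**Theorem 2.4.** *Assume $T\ge\tau$ and (5). There is a Lipschitz map $\mathcal F$, depending on $B$, such that the output feedback $\mathbf U_0=0$, $\mathbf U_k=\mathcal F(\mathbf U_{k-1},\mathbf y_{k-1})$ gives, for all data and all $t\ge0$,*
$$\|\mathbf u(t)\|\le K\Big(\mathbf 1_{\{t<2T\}}\|\mathbf u_0\|+\|\mathbf d_1\|_{L^2(I_t\times(0,L))}+\|\mathbf d_2\|_{L^2(I_t)}\Big), \tag{8}$$
*where $I_t=(\max(0,t-3T),t)$ and $K$ is a constant.*

The closed loop is therefore globally ISS with fading memory in the sense of [4], for every decay rate. It uses the same measurements as the feedback of [4]. Unlike that feedback, it has a memory and requires knowledge of $B$.

## 3. Controllability in the $L^2$ norm

By the change of variables in the Appendix, we may assume that $\tau=1$ and that the system reads
$$\partial_tv_i+\partial_zv_i=F_i(v),\quad z\in(0,l_i),\qquad v_i(t,0)=U_i(t),\qquad y_i(t)=v_i(t,l_i). \tag{9}$$
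Here $l_i\le l_1=1$, and $F$ has Lipschitz constant $C_F=\tau C_B$ on $H=\prod_iL^2(0,l_i)$.

Multiplying by a function of $z$ can ruin the Lipschitz bound of a nonlocal source, whereas multiplying by a function of $t$ preserves it. We therefore look for the best weight depending on time only. It comes from the following profile.

**Lemma 3.1.** *Let $T>1$ and $c=c^*(T)$. There are a Lipschitz function $p$ on $\mathbb R$, positive on $(0,T)$ and zero elsewhere, and a 1-periodic function $\nu\ge0$, constant between consecutive points of $\mathbb Z\cup(T+\mathbb Z)$, with the following properties. Setting $\omega=\sqrt{c^2+\nu^2}$,*
$$\int_0^1\omega\,dt=\pi,\qquad\sum_{k\in\mathbb Z}p(t+k)^2=1,\qquad\sum_{k\in\mathbb Z}p'(t+k)^2=\nu(t)^2\quad\text{a.e.} \tag{10}$$
*The function $q=p'/\omega$ is Lipschitz on $(0,T)$, where*
$$p'=\omega q,\qquad q'=-\nu^2p/\omega. \tag{11}$$
*Moreover $q(0^+)>0>q(T^-)$.*

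*Proof.* Suppose first that $T$ is an integer, so that $r=1$. By the triangle inequality, the minimum in (4) is attained with $b=a$. The maximum of $\sum a_ka_{k+1}$ on $\mathbb S^{N-1}$ is the classical eigenvalue $\cos(\pi/(N+1))$. Hence
$$\ell(c,T)=\sqrt{c^2+\pi^2/T^2}. \tag{12}$$
We can then take $p=\sqrt{2/T}\sin(\pi t/T)$ on $(0,T)$, with $\nu=\pi/T$ and $\omega=\pi$.

Now let $r<1$, and let $(a,b)$ be a minimizer in (4). Taking absolute values of the coordinates does not increase the angles, so we assume $a,b\ge0$. Let $R=(R_0,\dots,R_N):[0,1]\to\mathbb S^N$ follow the shortest arc from $(0,a)$ to $(b,0)$ on $[0,r]$, then the shortest arc from $(b,0)$ to $(a,0)$ on $[r,1]$, each at constant speed.

Set $\nu=|R'|$, extended periodically. Set $p(t+k)=R_k(t)$ for $t\in[0,1]$ and $0\le k\le N$, and $p=0$ elsewhere. Then $p$ is Lipschitz and nonnegative, it vanishes outside $(0,T)$, and (10) holds. On each arc $R''=-\nu^2R$, which gives (11) away from the junctions.

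Each square root in (4) is differentiable with respect to the endpoints of its arc, since the angles are at most $\pi/2$. Its differential is the difference of the values of $R'\cdot\delta R/\omega$ at the two ends. Minimality in $b$ thus shows that the vector of jumps of $q$ at $r,\dots,r+N-1$ is orthogonal to the tangent space of $\mathbb S^{N-1}$ at $b$. This vector is also orthogonal to $b$, because $R'\cdot R=0$. It therefore vanishes. In the same way, minimality in $a$ shows that $q$ is continuous at $1,\dots,N$.

Thus $(p,q)$ is a nonzero solution of the linear system (11) on $[0,T]$, and it never equals $(0,0)$. Since $p\ge0$, a zero of $p$ in $(0,T)$ would also be a zero of $q$. The remaining claims follow. ∎

**Lemma 3.2.** *Let $T\ge1$ and $0<c_0<c^*(T)$. There is a weight $w$ on $(0,T)$, bounded above and below by positive constants, such that*
$$c_0^2\int_0^Tw\psi^2\,dt\le\int_0^Tw\psi'^2\,dt \tag{13}$$
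*for every $s\in\mathbb R$ and every $\psi\in H^1(\mathbb R)$ supported in $[s,s+1]$.*

*Proof.* If $T=1$, then $\psi$ vanishes at $0$ or at $1$, and $w=1$ works by Poincaré's inequality.

Let $T>1$. Set $w_0=p^2/\omega$ and $\phi=p\psi$. On $(0,T)$ we have $\phi'^2/\omega=w_0\psi'^2+q(p\psi^2)'$. Integrating by parts and using (11),
$$\int_0^Tw_0\psi'^2=\int_0^T\frac{\phi'^2-\nu^2\phi^2}{\omega}.$$
In the variable $\theta(t)=\int_0^t\omega$, the function $\phi$ is supported in an interval of length $\pi$. Poincaré's inequality gives $\int\phi'^2/\omega\ge\int\omega\phi^2$. As $\omega^2-\nu^2=c^2$, we obtain
$$\int_0^Tw_0\psi'^2\ge c^2\int_0^Tw_0\psi^2.$$

It remains to remove the degeneracy of $w_0$ at $0$ and $T$. If $s\le(T-1)/2$, then $\psi$ vanishes after $(T+1)/2$. On $(0,(T+1)/2)$, the ratio $w_0/t^2$ is bounded below by a positive constant. Hardy's inequality $\int_0^\infty\psi^2\le4\int_0^\infty t^2\psi'^2$ then gives
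$$\int_0^T\psi^2\le K_0\int_0^Tw_0\psi'^2,$$
with $K_0$ independent of $s$ and $\psi$. The case $s>(T-1)/2$ is symmetric. Hence $w=w_0+\eta$ satisfies (13) for small $\eta>0$. ∎

At integer times, $p$ is the sine cutoff used in [11, 12]. We conclude with a fixed point in a weighted space, as is customary with Carleman estimates [13].

*Proof of Theorem 2.1.* Choose $c_0\in(C_F,c^*(T))$ and $w$ as in Lemma 3.2. The characteristics of the $i$-th equation are the segments $z=t-s$, where $s\in(-l_i,T)$ and
$$t\in I=(s,s+l_i)\cap(0,T).$$
As $T\ge l_i$, they fall into three disjoint classes. For $f\in L^2(I)$, let $g$ be the primitive of $f$ such that

- (a) $g(0)=0$, if $s<0$;
- (b) $g(T)=0$, if $s+l_i>T$;
- (c) $\int_Ig/w=0$, otherwise.

Let $\psi$ be the primitive of $g/w$ that vanishes at $s+l_i$ in case (a), at $s$ in case (b), and at both points in case (c). Then $g\psi$ vanishes at both ends of $I$, and $\psi$ extends to an element of $H_0^1(s,s+l_i)$. By Cauchy–Schwarz and (13),
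$$\int_I\frac{g^2}w=\int_Ig\psi'=-\int_If\psi\le\frac1{c_0}\Big(\int_I\frac{f^2}w\Big)^{1/2}\Big(\int_I\frac{g^2}w\Big)^{1/2}.$$
Applying $f\mapsto g$ on every characteristic thus defines a linear operator $\mathcal R$ of norm at most $1/c_0$ on $X=L^2((0,T),dt/w;H)$.

Let $v^0$ and $v^1$ be the initial and final states. Let $\bar v$ be constant along characteristics, with values given by $v^0$ in case (a), by $v^1$ in case (b), and zero in case (c). Since $w$ depends only on time, $F$ is $C_F$-Lipschitz on $X$. Hence
$$v\mapsto\bar v+\mathcal RF(v)$$
is a contraction. Its fixed point is a Lipschitz function of $(v^0,v^1)$, and it is zero when both states are zero. It solves the equations in (9) along characteristics, with $v(0)=v^0$ and $v(T)=v^1$.

We take $U_i(s)=v_i(s,0)$. In all three cases $g$ vanishes somewhere in $\bar I$, so $|g|\le\|f\|_{L^2(I)}$. Consequently $U\in L^2(0,T;\mathbb R^n)$ is a bounded linear function of $(v^1,F(v))$, and thus a Lipschitz function of $(v^0,v^1)$. The bound on the gain follows from (A.1). ∎

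## 4. Optimality of the condition

We may assume $T>1$. Indeed, $c^*(T)\to\pi/2$ as $T\to1^+$ by (7), which is the case $N=1$ of (4), and the obstructions below hold at every time of $[0,T]$. We keep the notation of Lemma 3.1 and fix $c_1$ with $c=c^*(T)<c_1<C$.

The idea is to pass one unit of information from characteristic to characteristic, so that it never touches the boundary. We first show that this can be done at speed exactly $c$.

### 4.1. A relay between characteristics

For $s\in[0,T-1]$, set
$$\phi_s(t)=\sin(\theta(t)-\theta(s))\mathbf 1_{[s,s+1]}(t),\qquad\psi_s=\phi_s/p\quad\text{on }(0,T).$$

**Lemma 4.1.** *There is a nonnegative measure $\mu$ of mass 2 on $[0,T-1]$ such that, for a.e. $t\in(0,T)$,*
$$\int\psi_s(t)^2\,d\mu(s)=1,\qquad\int\psi_s'(t)^2\,d\mu(s)=c^2.$$

*Proof.* A dot denotes $d/d\theta=\omega^{-1}d/dt$, and we set $\alpha=\nu/\omega<1$. On $(0,T)$ we have $\dot p=q$ and $\dot q=-\alpha^2p$. With $q=0$ outside $(0,T)$, define
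$$e=q^2+(2-\alpha^2)p^2,\qquad E(t)=\sum_{k\ge0}e(t-k),\qquad P(t)=\sum_{k\ge0}p(t-k)^2\in[0,1].$$
Clearly $E=0$ for $t<0$. By (10), $E=2$ a.e. for $t>T-1$. We claim that $E$ is nondecreasing.

Away from $\mathbb Z\cup(T+\mathbb Z)$,
$$\dot E(t)=4(1-\alpha^2)\sum_{k\ge0}(pq)(t-k).$$
Since $q$ is nonincreasing on $(0,T)$, the sequence $((pq)(t+k))_{k\in\mathbb Z}$ is first nonnegative and then nonpositive. Its sum is zero by (10). Its partial sums from the left are therefore nonnegative, and $\dot E\ge0$.

Next, $\alpha^2=\sum_kq(\cdot+k)^2$, and $q$ jumps only at $0$ and $T$. So the jump of $\alpha^2$ at $t$ is $q(0^+)^2\mathbf 1_{\mathbb Z}(t)-q(T^-)^2\mathbf 1_{T+\mathbb Z}(t)$. For $0\le t<T$, the jump of $E$ is then
$$q(0^+)^2(1-P(t))\mathbf 1_{\mathbb Z}(t)+q(T^-)^2P(t)\mathbf 1_{T+\mathbb Z}(t)\ge0.$$
This proves the claim.

Let $\mu=dE$. Then $\mu([t-1,t])=e(t)$ a.e. In the sense of distributions on $\mathbb R$,
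$$\Big(\frac{d^2}{d\theta^2}+4\Big)\phi_s^2=2\cdot\mathbf 1_{[s,s+1]},\qquad\Big(\frac{d^2}{d\theta^2}+4\Big)p^2=2e.$$
Thus $\int\phi_s^2\,d\mu$ and $p^2$ solve the same equation. Both vanish for $t<0$, so they are equal. This is the first identity.

Differentiating gives $\int\phi_s\dot\phi_s\,d\mu=pq$. Since $\phi_s^2+\dot\phi_s^2=\mathbf 1_{[s,s+1]}$, we also have $\int\dot\phi_s^2\,d\mu=e-p^2$. Therefore
$$\int\dot\psi_s^2\,d\mu=\frac1{p^2}\int\Big(\dot\phi_s-\frac qp\phi_s\Big)^2d\mu=\frac{e-p^2-q^2}{p^2}=1-\alpha^2.$$
Multiplying by $\omega^2$ gives the second identity. ∎

**Lemma 4.2.** *There are $\varepsilon,A>0$ such that, for every large integer $J$, one can find reals $s_1,\dots,s_J$ and Lipschitz functions $h_1,\dots,h_J$ on $Y=[0,T+\varepsilon]$ satisfying*
$$\operatorname{supp}h_j\subset(s_j,s_j+1),\qquad\sum_jh_j^2=1,\qquad\sum_jh_j'^2\le c_1^2,\qquad|h_j|,|h_j'|\le\frac A{\sqrt J}.$$
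*The differences $s_j-s_k$, $j\ne k$, can be taken pairwise distinct.*

*Proof.* Fix $\eta\in(0,1/4)$ with $(c+\eta)/(1-4\eta)\le c_1$. Choose $\zeta\in C^1(\mathbb R)$ vanishing on $(-\infty,\eta]$, with $0\le\zeta'\le1$ and $\zeta(x)\ge x-2\eta$. Set $\xi_s=\zeta(\psi_s)$. By Lemma 4.1, the $L^2(\mu)$ norm of $s\mapsto\xi_s(t)$ is at least $1-3\eta$, and that of $s\mapsto\xi_s'(t)$ is at most $c$.

If $s\le(T-1)/2$, then $p$ is bounded below on $[s+\frac12,s+1]$, uniformly in $s$. Hence $\xi_s=0$ on $[s+1-\delta,s+1]$ for some $\delta\in(0,\frac12]$ independent of $s$. If $s>(T-1)/2$, the same holds on $[s,s+\delta]$.

Let $\varepsilon=\delta/4$. We keep $\xi_s$ on $[\varepsilon,T-\varepsilon]$ and extend it continuously by constants to $Y$. Its support then lies in an interval of length $1-\delta+3\varepsilon<1$.

The functions $\xi_s(t)$ and
$$\dot\xi_s(t)=\zeta'(\psi_s)\,\frac{\cos(\theta(t)-\theta(s))-q\psi_s}{p}$$
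are jointly continuous on $[0,T-1]\times[\varepsilon,T-\varepsilon]$. Choose points $\sigma_j\in[0,T-1]$, depending on $J$, such that $\frac2J\sum_j\delta_{\sigma_j}\to\mu$ weakly. The integrals of $\xi_s^2$ and $\dot\xi_s^2$ then converge uniformly in $t$. So, for large $J$, the vector $\beta=\sqrt{2/J}\,(\xi_{\sigma_j})_j$ satisfies $|\beta|\ge1-4\eta$ and $|\beta'|\le c+\eta$ on $Y$.

The functions $h_j=\beta_j/|\beta|$ have the required bounds, since $|h'|\le|\beta'|/|\beta|$ and $|\beta_j|,|\beta_j'|=O(J^{-1/2})$. Each $s_j$ can be chosen in a nonempty open interval, and a generic choice makes the differences distinct. ∎

### 4.2. Construction of the sources

Functions on $Y$ are extended by zero. Given $\Delta\in(0,\varepsilon]$, we take $\chi\in C_c^\infty(0,\Delta)$ of unit $L^2$ norm and set $\chi_t=\chi(\cdot-t)\in L^2(Y)$ for $t\in[0,T]$.

*Proof of Theorem 2.2, part 2.* Let $n_0=J$ be given by Lemma 4.2, and let $\Delta=\varepsilon$. We use $J$ components with $l_i=1$ and put no source on the others. Define $\Psi,\Phi:L^2(Y)\to L^2(0,1)^J$ by
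$$(\Psi g)_j(z)=(h_jg)(z+s_j),\qquad(\Phi g)_j(z)=(h_j'g)(z+s_j).$$
Then $\Psi$ is an isometry and $\|\Phi\|\le c_1$. The function $\Psi\chi_t$ is Lipschitz in $(t,z)$, vanishes at $z=0$ and $z=1$, and satisfies $(\partial_t+\partial_z)\Psi\chi_t=\Phi\chi_t$. By (A.2), for every control,
$$\frac d{dt}\langle v,\Psi\chi_t\rangle=\langle\Phi^*v,\chi_t\rangle+\langle F(v),\Psi\chi_t\rangle. \tag{14}$$
The source $F=-\Psi\Phi^*$ has norm at most $c_1$ and makes the right-hand side vanish. If $v(0)=\Psi\chi_0$, we get $\|v(t)\|\ge1=\|v(0)\|$. ∎

For part 1, the $J$ components must fit into a single one. We use two ideas from sparse recovery: restricted isometries [14] and soft thresholding [15].

*Proof of Theorem 2.2, part 1.* The source will involve only the first component, so we may assume $n=1$. We now define $\Psi,\Phi:L^2(Y)\to L^2(0,1)$ by
$$\Psi g=\sum_j(h_jg)(\cdot+s_j),\qquad\Phi g=\sum_j(h_j'g)(\cdot+s_j).$$
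Identity (14) still holds.

*Step 1: sparse functions.* Take $2\Delta$ smaller than the distance between any two of the differences $s_j-s_k$, $j\ne k$. Cut $Y$ into cells $Y\cap[i\Delta,(i+1)\Delta)$. A function is called $M$-sparse if it vanishes outside $M$ cells. For $2M$-sparse $g$ and $\tilde g$, we claim that
$$|\langle\Psi g,\Psi\tilde g\rangle-\langle g,\tilde g\rangle|\le\rho\|g\|\|\tilde g\|,\qquad\|\Phi g\|^2\le(c_1^2+\rho)\|g\|^2,\qquad\rho=\frac{2MA^2}J. \tag{15}$$
Indeed,
$$\langle\Psi g,\Psi\tilde g\rangle=\sum_{j,k}\int_{\mathbb R}(h_jg)(x)\,(h_k\tilde g)(x+s_k-s_j)\,dx,$$
and the terms $j=k$ add up to $\langle g,\tilde g\rangle$. If $g$ and $\tilde g$ each live on one cell, at most one term with $j\ne k$ is nonzero. That term is bounded by $A^2J^{-1}\|g\|\|\tilde g\|$. Summing over pairs of cells and using Cauchy–Schwarz gives the first estimate. The second is proved in the same way.

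*Step 2: a source that defeats a given gain $K\ge1$.* Set $\lambda=1/(8T)$ and fix an integer $M>(c_1^2+1)K^2/\lambda^2$. By taking $J$ large, we can make $\rho\in(0,1)$ as small as needed.

Define $S:L^2(Y)\to L^2(Y)$ on each cell $W$ by
$$(Sg)|_W=\big(1-\lambda/\|g\|_{L^2(W)}\big)_+\,g|_W.$$
On each cell, $S$ is the identity minus the projection onto the ball of radius $\lambda$. It is therefore 1-Lipschitz, and $\|g-Sg\|_{L^2(W)}\le\lambda$.

By (15) and duality, for any union $\Sigma$ of at most $2M$ cells,
$$\|\Phi^*v\|_{L^2(\Sigma)}^2\le(c_1^2+\rho)\|v\|^2. \tag{16}$$
If $\|v\|\le K$, the right-hand side is less than $M\lambda^2$, so $S\Phi^*v$ is $M$-sparse. Given two points $v,\tilde v$ of this ball, apply (16) to $v-\tilde v$ on the cells where $S\Phi^*v$ or $S\Phi^*\tilde v$ is nonzero, and then apply (15). This shows that
$$F_K(v)=-\Psi S\Phi^*v$$
has Lipschitz constant at most $\sqrt{(1+\rho)(c_1^2+\rho)}$ on the ball. For small $\rho$ this is less than $C$. By (16), $F_K$ also vanishes near $0$.

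We extend $F_K$ by composing with the projection onto the ball, and multiply the resulting bounded map by a radial cutoff that equals 1 on the ball. If the cutoff has small enough slope, we obtain a $C$-Lipschitz map supported in an annulus.

Consider a solution with source $F_K$ such that $\|v\|\le K$ on $[0,t_0]$, where $t_0\le T$. Set $g=\Phi^*v$. As $\chi_t$ is 2-sparse, (14)–(16) give, for small $\rho$,
$$\Big|\frac d{dt}\langle v,\Psi\chi_t\rangle\Big|\le|\langle g-Sg,\chi_t\rangle|+\rho\|Sg\|\le\sqrt2\lambda+\rho K\sqrt{c_1^2+1}\le\frac1{4T}.$$
If the initial state is $v^K=\Psi\chi_0/\|\Psi\chi_0\|$, it follows, again for small $\rho$, that
$$\|v(t_0)\|\ge\frac{\sqrt{1-\rho}-1/4}{\sqrt{1+\rho}}\ge\frac12. \tag{17}$$

*Step 3: one source for all gains.* For each integer $K\ge1$, let $\mathcal A_K$ be a closed bounded annulus avoiding $0$ and containing both $\operatorname{supp}F_K$ and $\{1/4\le\|v\|\le K\}$. Choose $r_K\to0$ so fast that the annuli $r_K\mathcal A_K$ are disjoint and shrink to $0$. Set
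$$F(v)=\sum_{K\ge1}r_KF_K(v/r_K).$$
This map is locally $C$-Lipschitz away from $0$, and $\|F(v)\|\le C\|v\|$. Hence it is $C$-Lipschitz.

Let a solution start from $r_Kv^K$ and satisfy $\|v\|\le Kr_K$ on $[0,T]$. As long as $\|v\|\ge r_K/4$, the function $v/r_K$ solves the equation with source $F_K$, and (17) gives $\|v\|\ge r_K/2$. By continuity, $\|v(T)\|\ge r_K/2$. Since $K$ is arbitrary and $r_K\to0$, no gain works on any ball around $0$. ∎

## 5. Output feedback and the ISS estimate

*Proof of Theorem 2.4.* Below, $K$ denotes a constant that may change from line to line. We first show that, without disturbances, $v(T)$ is a Lipschitz function of $(U,y)|_{(0,T)}$.

Let $\delta v$, $\delta U$ and $\delta y$ be the differences between two solutions, and extend the last two by zero outside $(0,T)$. On each characteristic, subtract from $\delta v_i$ the affine function of $t$ equal to $\delta U_i(s)$ at $s$ and to $\delta y_i(s+l_i)$ at $s+l_i$. The remainder extends from $I$ to an element of $H_0^1(s,s+l_i)$. We apply (13), integrate in $s$ and sum over $i$. In the norm of $L^2((0,T),w\,dt;H)$, this gives
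$$c_0\|\delta v\|_w\le C_F\|\delta v\|_w+K(\|\delta U\|_{L^2}+\|\delta y\|_{L^2}).$$
The first term on the right is absorbed, since $C_F<c_0$. Integrating along the characteristics that end at time $T$, we deduce
$$\|\delta v(T)\|\le K(\|\delta U\|_{L^2}+\|\delta y\|_{L^2}).$$
So $(U,y)\mapsto v(T)$ is well defined and Lipschitz on the set of input–output pairs. By Kirszbraun's theorem [16], a Lipschitz map from a subset of a Hilbert space to a Hilbert space has a Lipschitz extension to the whole space. Let $\mathcal O$ be such an extension, and set
$$\mathcal F(U,y)=\mathcal U(\mathcal O(U,y),0).$$

The closed loop is solved successively on each interval $(kT,(k+1)T)$. Let $D_k$ be the $L^2$ norm of the disturbances on this interval. Set $\hat v_0=0$ and $\hat v_k=\mathcal O(U_{k-1},y_{k-1})$, so that $U_k=\mathcal U(\hat v_k,0)$.

For $k\ge1$, compare $v$ with the undisturbed solution starting from $v((k-1)T)$ with control $U_{k-1}$. By (A.1),
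$$\|\hat v_k-v(kT)\|\le KD_{k-1}.$$
The undisturbed solution starting from $\hat v_k$ with control $U_k$ ends at $0$. Hence
$$\|v((k+1)T)\|\le K(D_{k-1}+D_k),\qquad k\ge1.$$
Finally, for $t\in[kT,(k+1)T]$, estimate (A.1) bounds $\|v(t)\|$ by a constant times the sum of $\|v(kT)\|$, $\|\hat v_k\|$ and the norm of the disturbances on $(kT,t)$. These three estimates give (8). ∎

## 6. Explicit values and an example

*Proof of Proposition 2.3.* If $N=1$, the first angle in (4) is $\pi/2$ and the best choice is $a=b$. This gives (7). The values at integers follow from (12).

Null controllability with bounded gain in time $T$ implies the same property in any larger time. By Theorems 2.1 and 2.2, $c^*$ is therefore nondecreasing, which gives the upper bound in (6).

For the lower bound, note that the proof of Lemma 3.2 does not use the two sums in (10). For any $T>1$, it applies with $p=\sin(\pi t/T)$, $\nu=\pi/T$, $\omega=\pi$ and $c=\pi\sqrt{1-T^{-2}}$. The conclusion of Theorem 2.1 thus holds whenever $C_F<\pi\sqrt{1-T^{-2}}$. By Theorem 2.2, this number cannot exceed $c^*(T)$. ∎

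As an illustration, consider the example of [4] with a free control at $x=L$:
$$\partial_tu_1+\partial_xu_1=\frac\kappa L\sin\Big(\int_0^Lu_2\,dx\Big),\qquad\partial_tu_2-\partial_xu_2=\frac\kappa L\sin\Big(\int_0^Lu_1\,dx\Big),$$
$$u_1(t,0)=u_2(t,0),\qquad u_2(t,L)=U(t).$$
A static feedback is given in [4] for $|\kappa|L<1/2$. Set $v(z)=u_2(L-z)$ for $z<L$ and $v(z)=u_1(z-L)$ for $z>L$. We obtain a single transport equation with $\tau=2L$ and $C_B\le|\kappa|$. Theorem 2.1 gives exact controllability under the following conditions.

| Control time | $2L$ | $3L$ | $4L$ | $6L$ | some finite time |
|---|---|---|---|---|---|
| $\lvert\kappa\rvert L$ less than | $\pi/4$ | $3\pi/8$ | $\sqrt3\,\pi/4$ | $\sqrt2\,\pi/3$ | $\pi/2$ |

In particular, whenever $|\kappa|L<\pi/2$, Theorem 2.4 gives finite-time stabilization and ISS from the measurement of $u_1(t,L)$ alone. These bounds hold for every source with Lipschitz constant $|\kappa|$. None can be raised for this class in the sense of Definition 2.1, although a particular source may do better.

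## 7. Conclusion and perspective

For systems controlled through all incoming boundary values, the critical Lipschitz constant for null controllability with bounded gain in time $T\ge\tau$ is $c^*(T/\tau)/\tau$. The same profile provides both the optimal weight and the worst sources.

Several questions remain open. We have not treated the case of equality in (5), and we do not claim that the settling time $2T$ of the output feedback is optimal. For a fixed number of components our counterexample is nonlinear and only excludes a bounded gain. The threshold could then be larger for linear sources, or if the gain is left unrestricted. It would also be interesting to find the critical function when only part of the incoming values is controlled.

## Appendix A. Well-posedness and normalization

For the $i$-th component, set $z=\tau^{-1}\int_0^x|\Lambda_i|^{-1}$ if $\Lambda_i>0$, and $z=\tau^{-1}\int_x^L|\Lambda_i|^{-1}$ otherwise. Let $l_i=\tau_i/\tau$ and
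$$v_i(t,z)=\sqrt{L/l_i}\;u_i(\tau t,x).$$
This is an isometry from the norm (3) to the norm of $H$. After relabelling the components and rescaling $U$ and $y$, it turns (1)–(2) into (9), with $C_F=\tau C_B$. The time $T$ becomes $T/\tau$. Every Lipschitz $F$ with $F(0)=0$ arises in this way.

Solutions are understood along almost every characteristic. For a right-hand side $f\in L^2(0,T;H)$, this means
$$v_i(t,z)=v_i^0(z-t)\mathbf 1_{\{t<z\}}+U_i(t-z)\mathbf 1_{\{t>z\}}+\int_{(t-z)_+}^tf_i(\sigma,z-t+\sigma)\,d\sigma.$$
This formula gives $v\in C^0([0,T];H)$ and $y\in L^2(0,T;\mathbb R^n)$. For $f=F(v)+d$, Picard iteration gives a unique solution. By Gronwall's lemma, the difference of two solutions satisfies, for $t\le T$,
$$\sup_{[0,t]}\|\delta v\|+\|\delta y\|_{L^2(0,t)}\le K_T\big(\|\delta v^0\|+\|\delta U\|_{L^2(0,t)}+\|\delta d\|_{L^2(0,t;H)}\big). \tag{A.1}$$
Finally, let $\psi$ be Lipschitz in $(t,z)$, with $\psi_i=0$ at $z=0$ and $z=l_i$. Integration by parts along characteristics shows that $\langle v,\psi\rangle$ is absolutely continuous, with
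$$\frac d{dt}\langle v,\psi\rangle=\langle v,(\partial_t+\partial_z)\psi\rangle+\langle f,\psi\rangle. \tag{A.2}$$
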